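# The Random-Facet Bound for D-Matrix Generalized Linear Complementarity Problems is Tight

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Svensson and Vorobyov solve D-matrix Generalized Linear Complementarity Problems by a Random-Facet switching algorithm. With $n$ MAX blocks of polynomial size, it makes $2^{O(\sqrt{n\log n})}$ switches in expectation.

We prove that this bound is attained. For blocks of at most $p$ rows, where $2\le p\le 2^{n^{1/4}}$, the worst-case expected number of switches is $\exp(\Theta(\sqrt{n\ln p}))$. If $p\to\infty$, it is $\exp((2+o(1))\sqrt{n\ln p})$.

The hard instances come from a probabilistic construction of acyclic one-player games. The lower bounds therefore also hold for Random-Facet on linear programs with $n$ variables and $m=np$ inequalities. For $p=2$ we obtain $e^{(1-o(1))\sqrt m}$ expected pivots, improving the bound $2^{\tilde\Omega(m^{1/3})}$ of Friedmann, Hansen, and Zwick.

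## 1 Introduction

Svensson and Vorobyov [12] introduced the *D-matrix* Generalized Linear Complementarity Problem (DGLCP), a subclass of the P-matrix GLCP that contains simple stochastic games. They solve it by the *Random-Facet* scheme of Kalai [8] and Matoušek, Sharir, and Welzl [11]. Their running time estimates all rest on Theorem 11.1 of [12], which bounds the expected number of switches by $2^{O(\sqrt{n\log n})}$. That bound tacitly assumes blocks of polynomial size.

The analysis uses only that solutions are unique and that switches improve a valuation. One may hope that the linear structure of a DGLCP makes the algorithm faster, or at least removes the logarithm. We show that it does neither.

Let $T(n,p)$ be the worst-case expected number of switches with $n$ MAX blocks of at most $p$ rows each, where $2\le p\le 2^{n^{1/4}}$. We prove that

$$\ln T(n,p)=\Theta(\sqrt{n\ln p}),\qquad\text{and}\qquad \ln T(n,p)=(2+o(1))\sqrt{n\ln p}\quad\text{if }p\to\infty .$$

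Earlier lower bounds are of two kinds. Matoušek [10] constructed *abstract* problems on the $n$-cube that require $e^{(\sqrt2-o(1))\sqrt n}$ steps. Gärtner [6] then showed that the members of this family that come from linear programs are solved in $O(n^2)$ steps.

For *actual* linear programs with $m$ inequalities, Friedmann, Hansen, and Zwick [4, 5] proved the bound $2^{\tilde\Omega(m^{1/3})}$, the best we know of. Their bound $2^{\tilde\Omega(\sqrt m)}$ concerns a different algorithm, which reuses a single permutation. We attain Matoušek's exponent on actual linear programs, and we obtain the additional factor $\sqrt{\ln p}$ for large blocks. Our instances are dense and have coefficients of polynomial bit length, whereas those of [5] are shortest path problems.

On the other side, Zwick [13] recently improved the upper bound for games with $n$ states and $m$ actions to $e^{O(\sqrt{n\ln(m/n)})}$. Our result shows that this is optimal in the range above. We rederive the upper bound only to exhibit the constant 2.

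The results concern the algorithm, not the complexity of the problem. Fixed points of maximum-norm contractions, which include solutions of DGLCPs, can now be approximated in polynomial time by a method of OpenAI; see the account in [1].

We borrow several ideas. From Matoušek we take the plan of letting a switch in one block randomize the preferences in later blocks. From [4, 5] we take the use of redundant actions against random deletions, and the counting of selected paths in the recursion tree. Circuits were simulated inside Markov decision processes by Fearnley and Savani [3].

The new ingredient is to let the instance compute a pairwise independent hash [2] of its own values, using gates that keep working after most of their actions are deleted. Pairwise independence turns out to be enough. As a result, the gates occupy a vanishing fraction of the blocks and cost nothing in the leading constant.

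**Outline.** We first recall the algorithm and show that DGLCPs can simulate triangular systems with coefficients of arbitrary signs. We then express the number of switches as a sum over sequences of blocks, construct the hard instances, and estimate this sum. The upper bound and the application to linear programming come last.

## 2 Discounted GLCPs and the Switching Algorithm

**Definition 2.1 (DGLCP [12])** Let $N$ be a matrix whose rows are grouped into blocks, one block for each column. The GLCP $(N,q)$ asks for $w,z\ge0$ such that

$$w=q+Nz,\qquad z_i\prod_j w^i_j=0\quad\text{for every block } i.$$

It is a *DGLCP* if $N\ge0$ and the indices are divided between MAX and MIN as follows. Every row of block $i$ has a 1 in column $i$. Its other nonzero entries lie in the opponent's columns and sum to less than 1. □

A *strategy* $\sigma$ imposes, in each MAX block $i$, either $z_i=0$ or $w^i_j=0$ for one row $j$. We identify $\sigma$ with the set of rows it uses. The *zero strategy* uses no rows. Together with the conditions of the MIN blocks, a strategy determines $(w,z)$ uniquely [12, Theorem 7.1]. Its value is

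$$\nu(\sigma)=\sum_{i\in\mathrm{MAX}}z_i-\sum_{i\in\mathrm{MIN}}z_i .$$

A MAX row $e$ is *attractive* if its component of $w$ is negative. A *switch* to $e$ replaces the choice in its block by $e$, and the result is written $\sigma[e]$. Call a strategy *reachable* if it arises from the zero strategy by attractive switches. We use two results of [12].

* An attractive switch from a reachable strategy strictly increases $\nu$ and decreases no $z_i$ with $i\in\mathrm{MAX}$ (Theorem 9.2). In particular, a switch back to $z_i=0$ is never needed.
* Let $F$ be a set of MAX rows. Call $\sigma\subseteq F$ *stable in $F$* if $z\ge0$ and no row of $F$ is attractive. All strategies stable in $F$ determine the same $(w,z)$ (Theorem 10.1).

Write $\nu(F)$ for the value of the strategies stable in $F$. It follows that $\nu(\sigma)\le\nu(F)$ for every reachable $\sigma\subseteq F$.

The algorithm of [12, Section 11] is as follows. We write $F\pm e$ for adding or removing one element.

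> **RF**$(F,\sigma)$
> 1. If $F=\sigma$, return $\sigma$.
> 2. Choose $e\in F\setminus\sigma$ uniformly at random.
> 3. *(First call.)* Let $\rho=\mathrm{RF}(F-e,\sigma)$.
> 4. If $e$ is not attractive for $\rho$, return $\rho$.
> 5. *(Switch and second call.)* Return $\mathrm{RF}(F,\rho[e])$.

Step 2 is the deletion of a random facet in [12, footnote 10], with the uniform distribution as in [11].

**Definition 2.2** Consider all DGLCPs with at most $n$ MAX blocks of at most $p$ rows each. Run RF on the set of all MAX rows, from the zero strategy. Then $T(n,p)$ is the supremum of the expected number of switches. □

**Notational Conventions.** We assume $2\le p\le2^{n^{1/4}}$ throughout. Asymptotic notation refers to $n\to\infty$, and $p$ may depend on $n$.

## 3 Triangular Systems

It is convenient to build the instances without restrictions on the signs and sizes of coefficients.

**Definition 3.1** A *triangular system* has blocks $i=1,\dots,n$, each with a variable $y_i$ and *actions* $a=1,\dots,p$. Action $a$ of block $i$ carries an affine form $\ell_{i,a}(y_1,\dots,y_{i-1})$ with integer coefficients.

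A *strategy* $\sigma$ selects one action $\sigma(i)$ in each block. It determines integer values by $y_i=\ell_{i,\sigma(i)}(y)$. Under $\sigma$, action $a$ of block $i$ is *better* than action $a'$ if $(\ell_{i,a}(y),a)$ is lexicographically larger than $(\ell_{i,a'}(y),a')$. An action is *attractive* if it is better than the selected one. □

The order of the actions in block $i$ depends only on the choices in earlier blocks. Hence every set $F$ of actions that meets all blocks contains a unique strategy $\operatorname{opt}(F)$ for which no action of $F$ is attractive. It is found by taking the best action of $F$ in blocks $1,2,\dots,n$ in turn.

RF applies to triangular systems without change, and it returns $\operatorname{opt}(F)$. We start it on the set $F_0$ of all actions, from the strategy $\sigma_0$ that selects action $p$ everywhere. The expected number of switches is the *cost* of the system.

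## 4 Triangular Systems are D-Matrix GLCPs

The additional variable $z_0$ below lets the algorithm pass from the zero strategy to $\sigma_0$.

**Lemma 4.1** *For every triangular system there are a number $\gamma\in(0,1/4]$ and affine forms $f_{i,a}(z_0,\dots,z_{i-1})$ with the following properties. Here a strategy $\sigma$ determines $z_1,\dots,z_n$ by $z_i=f_{i,\sigma(i)}(z)$.*

1. *The coefficients of each form, including the constant term, are positive dyadic rationals with sum at most $1/4$.*
2. *If $z_0=\gamma$, then under every strategy, $f_{i,a}(z)>f_{i,a'}(z)$ holds exactly when $a$ is better than $a'$.*
3. *If $z_0=0$, then under $\sigma_0$ we have $f_{i,p}(z)>f_{i,a}(z)$ for all $i$ and all $a<p$.*

*All bit lengths are polynomial in $n$, $\log p$, and the bit lengths of the original coefficients.*

**Proof.** We first break ties. Let $C\ge1$ bound the sum of the absolute values of the coefficients of each form. Take a power of two $K\ge8Cp$, put $\varepsilon_i=K^{i-n-1}$, and add $a\varepsilon_i$ to $\ell_{i,a}$.

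Under any strategy, this changes $y_i$ by at most $2p\varepsilon_i$. Indeed, by induction, the changes in earlier variables contribute at most $2Cp\varepsilon_{i-1}\le\varepsilon_i/4$ to any form of block $i$. So the value of action $a$ increases by an amount between $(a-\frac14)\varepsilon_i$ and $(a+\frac14)\varepsilon_i<1$. The old values are integers, so the new values are strictly ordered as in Definition 3.1.

Next, introduce a variable $y_0$, and subtract $M(1-y_0)$ from the forms of all actions $a<p$. For $y_0=1$ this changes nothing. For $y_0=0$ and a sufficiently large integer $M$, action $p$ has strictly the largest value in every block under $\sigma_0$.

Now put $x_0=y_0$ and, successively,

$$x_i=y_i+\Lambda_i(1+x_0+\dots+x_{i-1}).$$

The variables $y_0,\dots,y_{i-1}$ are affine in $x_0,\dots,x_{i-1}$. Thus each action of block $i$ expresses $x_i$ as an affine form in $x_0,\dots,x_{i-1}$. Let $\Lambda_i$ be the least positive integer that makes all coefficients of these forms positive. The same term is added to every action of the block, so comparisons are preserved.

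Finally, put $z_i=\gamma^{i+1}x_i$. This multiplies each coefficient by a positive number at most $\gamma$. A sufficiently small power of two $\gamma$ gives Property 1.

Each $\Lambda_i$ exceeds the largest earlier one by at most a fixed factor of polynomial bit length. The claim about bit lengths follows. □

**Theorem 4.2** *If some triangular system with $n$ blocks and $p$ actions per block has cost $Z$, then $T(n+1,p)\ge Z/(np+1)$.*

**Proof.** Take MAX variables $z_0,\dots,z_n$, MIN variables $z'_0,\dots,z'_n$, and the rows

$$
\begin{aligned}
w^0&=z_0-\gamma,\\
w^i_a&=z_i-f_{i,a}(2-2z'_0,\dots,2-2z'_{i-1}) &&(1\le i\le n,\ 1\le a\le p),\\
w'^{\,i}&=z'_i+z_i/2-1 &&(0\le i\le n).
\end{aligned}
$$

The off-diagonal entries of each row are nonnegative, lie in the opponent's columns, and sum to at most $1/2$. So this is a DGLCP.

Given a strategy, compute the $z_i$ in order, as $0$, $\gamma$, or $f_{i,a}(z)$, according to its choices. They lie in $[0,1/4]$. Then $z'_i=1-z_i/2>0$ satisfies the MIN conditions, so this is the solution determined by the strategy. In it, $w^i_a=z_i-f_{i,a}(z)$.

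With probability $1/(np+1)$, the first row deleted is that of block 0. By Property 3, the strategy consisting of $z_0=0$ and $\sigma_0$ is stable in the remaining rows. Its solution has $z_i>0$ and $w^i_a>0$ for $i\ge1$ and $a<p$, so no other strategy is stable there. The first call therefore returns it.

The row of block 0 is now attractive, and the second call starts from $z_0=\gamma$ and $\sigma_0$. In this call, that row is never deleted or replaced. By Property 2, the call behaves exactly like $\mathrm{RF}(F_0,\sigma_0)$ on the triangular system. □

## 5 Counting Nested Switches

Consider a call $\mathrm{RF}(F,\sigma)$ on a triangular system. Its chain of first calls deletes the actions of $F\setminus\sigma$ in a uniformly random order. They are then put back in the reverse order.

To generate this order, give every action of the system an independent *stamp*, uniform in $[0,1]$. When $p=2$, let the two actions of each block share one stamp. In either case the stamps outside $\sigma$ are independent, so we may delete actions in decreasing order of their stamps. Put

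$$R(u)=\sigma\cup\{a\in F:\operatorname{stamp}(a)<u\}.$$

An action $e$ with stamp $u$ is put back when the current strategy is $\operatorname{opt}(R(u)-e)$.

**Definition 5.1 (Step)** A *step* from $(F,\sigma)$, with block $B$ and threshold $u$, draws fresh stamps. Let $e$ be the best action of $F$ in block $B$ under $\operatorname{opt}(R(u))$. Put

$$R=\sigma\cup(R(u)-e),\qquad \rho=\operatorname{opt}(R),\qquad F'=R+e,\qquad\sigma'=\rho[e].$$

The step leads to $(F',\sigma')$. It *succeeds* if $e\notin\sigma$. □

Given blocks $B_1,\dots,B_r$ and thresholds $u_1,\dots,u_r$, perform the corresponding $r$ steps from $(F_0,\sigma_0)$, whether or not they succeed. Denote the objects produced in step $j$ by $e_j,R_j,\rho_j,F_j,\sigma_j$. Then

$$\sigma_{j-1}\subseteq R_j\subseteq F_j\subseteq F_{j-1}.\tag{1}$$

The sets $R(u)$ and $R$ agree before block $B$. Hence $e_j$ is also the best action of $F_{j-1}$ in $B_j$ under $\rho_j$.

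**Lemma 5.2** *For every $r\ge1$, the cost of a triangular system is at least*

$$\sum_{B_1,\dots,B_r}\ \int_{[0,1]^r}\Pr[\text{all $r$ steps succeed}]\,du_1\cdots du_r .$$

**Proof.** Let $N_r(F,\sigma)$ be the expected number of switches that $\mathrm{RF}(F,\sigma)$ makes inside exactly $r-1$ nested second calls. Put $N_0=1$. Write $\rho_{e,u}=\operatorname{opt}(R(u)-e)$.

For $e\notin\sigma$, the sets $R(u)\pm e$ do not depend on the stamp of $e$. Conditioning on that stamp gives

$$N_r(F,\sigma)=\int_0^1\mathbb E\sum_{e\in F\setminus\sigma}\mathbf 1[e\text{ is attractive for }\rho_{e,u}]\;N_{r-1}\big(R(u)+e,\ \rho_{e,u}[e]\big)\,du .$$

Fix $u$ and the stamps. For each block $B$ whose step succeeds, keep only the term of the action $e$ from Definition 5.1. This action is the best of $F$ in its block, and $\rho_{e,u}$ does not use it. So it is attractive, and its term equals $N_{r-1}(F',\sigma')$. Drop all other terms, and use induction on $r$. □

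**Lemma 5.3 (Locality)** *Fix the blocks $B_j$, the thresholds, and the stamps of all steps. The restrictions of $R_j,\rho_j,F_j,\sigma_j$ to the first $i$ blocks depend only on the forms of those blocks. If $B_j$ is among those blocks, the same holds for the success of step $j$.*

**Proof.** Use induction on $j$, and recall that $\operatorname{opt}$ is computed block by block. If $B_j$ is among the first $i$ blocks, these blocks determine $e_j$. Otherwise, $e_j$ does not affect the restrictions. □

## 6 The Hard Instances

Our gates are meant to compute $x^+=\max(x,0)$. A single block would do this only as long as both alternatives remain available, so we use a chain of blocks. Put $c=\lceil(4\ln n)^5\rceil$.

**Definition 6.1 (Gate)** Let $x$ be an integer affine form in earlier variables. A *gate* for $x$ consists of $2c$ consecutive blocks with variables $h_1,\dots,h_{2c}$. Put $h_0=0$. In the block of $h_i$:

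1. the actions $a\le\lfloor p/2\rfloor$ are *take* actions, with form $x$ for odd $i$ and form $0$ for even $i$;
2. the remaining actions are *pass* actions, with form $h_{i-1}$.

The gate *works* under a strategy if $h_{2c}=x^+$. □

For integers $v$ and $\theta$,

$$\mathbf 1[v\ge\theta]=(v-\theta+1)^+-(v-\theta)^+ .$$

So a comparison costs two gates, and its result is an affine form in their outputs.

Choose a prime $P$ with $n^2p<P\le2n^2p$. If $0\le v<3P^2$, then $v\bmod P$ can be computed with $O(\log P)$ gates by long division. For $i=\lceil\log_2 3P\rceil-1,\dots,0$, replace $v$ by $v-2^iP\cdot\mathbf 1[v\ge2^iP]$.

Fix a number of *colors* $\kappa$ with $2\le\kappa\le\min(p,2+\ln p)$. Color the actions $1,\dots,p$ so that each color occurs at least $b=\lfloor p/\kappa\rfloor$ times. Split $\{0,\dots,P-1\}$ into $\kappa$ intervals, one for each color, each with at most $\lceil P/\kappa\rceil$ elements.

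**Definition 6.2 (Layers)** The system consists of layers $t=1,\dots,L$. Each layer defines two affine forms $s_t$ and $S_t$, and we put $s_0=S_0=0$. Layer $t$ has coefficients $\alpha_t,\beta_t,\delta_t$. All these coefficients are drawn independently and uniformly from $\{0,\dots,P-1\}$. The layer contains, in this order:

1. gates computing $s_t=(\alpha_ts_{t-1}+\beta_tS_{t-1}+\delta_t)\bmod P$;
2. gates computing, for each color $k$, the indicator $\chi_{t,k}$ that $s_t$ lies in the interval of $k$;
3. $g=\lceil n^{1/3}\rceil$ *data blocks*, in each of which action $a$ has the form $p\,\chi_{t,\operatorname{color}(a)}+a$.

The form $S_t$ is the sum of the variables of these data blocks. □

Suppose all gates work under a strategy. Then in each layer exactly one color has $\chi_{t,k}=1$, and we call it the *favored* color. The actions of a data block have distinct values in $[1,2p]$, and those of the favored color are better than all others. Also $0\le S_t\le2pg<P$, so the input of the next long division is in range.

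A layer has $O(\log P+\kappa)=O(n^{1/4})$ gates. They occupy $O(n^{1/4}\log^5n)=o(g)$ blocks. Take as many layers as fit into $n$ blocks, and pad the end with blocks whose forms are zero. Then

$$Lg=(1-o(1))\,n,\qquad L=(1-o(1))\,n^{2/3}.\tag{2}$$

All coefficients have bit length polynomial in $n$.

## 7 Gates Survive Deletions

In this section and the next, fix data blocks $B_1,\dots,B_r$ in layers $t_1<\dots<t_r$, and fix thresholds $u_1,\dots,u_r$. Put $\tau_0=1$ and $\tau_j=u_1\cdots u_j$.

An action *survives $j$ steps* if, for every $i\le j$, its stamp in step $i$ is below $u_i$. This has probability $\tau_j$. If such an action lies outside $B_1,\dots,B_j$, it belongs to $R_1,\dots,R_j$.

**Definition 7.1** The stamps are *good* if both of the following hold.

1. Every gate has two adjacent blocks, those of some $h_{2i-1}$ and $h_{2i}$, in each of which both a take action and a pass action survive $r$ steps.
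2. For every $j$, block $B_j$ has an action of each color that survives $j-1$ steps. □

Goodness does not depend on the coefficients $\alpha_t,\beta_t,\delta_t$.

**Lemma 7.2** *If the stamps are good, then all gates work under $\rho_1,\dots,\rho_r$.*

**Proof.** Consider a gate for $x$, and take $i$ from Condition 1. Under any strategy, each variable of the gate equals $x$ or $0$. Under $\rho_j$ we have $h_{2i-1}\ge x$ and $h_{2i}\ge\max(h_{2i-1},0)$. Hence $h_{2i}=x^+$.

We show by induction on $j$ that $\sigma_j$ uses pass actions in all later blocks of the gate. This holds for $\sigma_0$. If it holds for $\sigma_{j-1}$, then by (1) each of these blocks has a pass action in $R_j$.

Go through these blocks in order under $\rho_j$. In each, a pass action has value $x^+$, which no take action exceeds. Pass actions have larger indices and so win ties. Thus $\rho_j$ passes in all these blocks, and $h_{2c}=x^+$. Finally, $\sigma_j$ agrees with $\rho_j$ on the gate. □

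Define

$$\tau_*=\frac1{p\ln n},\qquad\qquad \varphi(\tau)=\begin{cases}\tau&\text{if }p=2,\\ \big(1-(1-\tau)^b\big)^\kappa&\text{if }p\ge3.\end{cases}$$

**Lemma 7.3** *If $n$ is large and $\tau_r\ge\tau_*$, then the stamps are good with probability at least $\frac12\prod_{j=0}^{r-1}\varphi(\tau_j)$.*

**Proof.** A gate block has at least $p/3$ actions of each kind. For $p\ge3$, some action of a given kind survives with probability at least

$$1-e^{-p\tau_*/3}\ge\frac1{4\ln n}.$$

So both kinds survive with probability at least $(4\ln n)^{-2}$. This bound also holds for $p=2$, where the probability is $\tau_r$.

A gate has $c$ disjoint pairs of blocks. It therefore violates Condition 1 with probability at most $\exp(-c(4\ln n)^{-4})\le n^{-4}$. There are at most $n$ gates, so Condition 1 holds with probability at least $1/2$.

Block $B_j$ satisfies Condition 2 with probability at least $\varphi(\tau_{j-1})$. Different blocks have independent stamps, so the probabilities multiply. □

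## 8 One Switch Enables the Next

**Lemma 8.1** *Fix good stamps. Over the choice of the coefficients $\alpha_t,\beta_t,\delta_t$, all $r$ steps succeed with probability at least $(1-1/\kappa-1/n)^r$.*

**Proof.** By Lemma 7.2, all gates work under every $\rho_j$, whatever the coefficients are. Reveal the coefficients layer by layer. By Lemma 5.3, the layers before $t$ determine $(s_{t-1},S_{t-1})$ under every $\rho_j$. Likewise, the layers up to $t_j$ determine whether steps $1,\dots,j$ succeed.

Under $\rho_1$, the value $s_{t_1}$ is uniform. So the favored color of layer $t_1$ differs from the color of action $p$ with probability at least $1-1/\kappa-1/P$. The action $e_1$ has the favored color, so in this case step 1 succeeds.

Now let $1\le j<r$. Fix the coefficients of the layers up to $t_j$, and suppose that steps $1,\dots,j$ succeed. We compare $\rho_j$ with $\rho_{j+1}$.

*Claim 1. The value of $S_{t_j}$ is larger under $\rho_{j+1}$ than under $\rho_j$.*

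In every block up to the end of layer $t_j$, the strategy $\sigma_j$ selects the best action of $F_j$. For blocks before $B_j$, this holds because $\rho_j=\operatorname{opt}(R_j)$. For $B_j$, it holds by the choice of $e_j$. The remaining data blocks of the layer were optimal under $\rho_j$, and their forms do not involve the data variables of this layer, so they remain optimal.

By (1), $\sigma_j\subseteq R_{j+1}\subseteq F_j$. Hence $\rho_{j+1}$ agrees with $\sigma_j$ up to the end of layer $t_j$. Since step $j$ succeeds, $\rho_j$ does not use $e_j$. Switching to $e_j$ strictly increases the variable of $B_j$, and leaves the other data variables of the layer unchanged. This proves Claim 1.

*Claim 2. With probability at least $1-1/\kappa-1/n$, layer $t_{j+1}$ has different favored colors under $\rho_j$ and $\rho_{j+1}$.*

Suppose that the pairs $(s_{t-1},S_{t-1})$ differ under the two strategies. Their entries lie in $\{0,\dots,P-1\}$, so the two vectors $(s_{t-1},S_{t-1},1)$ are linearly independent modulo $P$. When layer $t$ is revealed, the two values of $s_t$ are therefore independent and uniform.

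By Claim 1, this applies to $t=t_j+1$. It continues to apply as long as the two values of $s_t$ differ. They coincide in some layer strictly between $t_j$ and $t_{j+1}$ with probability at most $(L-1)/P$. If this does not happen, the two values of $s_{t_{j+1}}$ fall into the same interval with probability at most $1/\kappa+1/P$. Since $L/P\le1/n$, Claim 2 follows.

By Condition 2 of Definition 7.1, both $R_j$ and $F_j$ contain actions of every color in $B_{j+1}$. In that block, $\sigma_j$ agrees with $\rho_j$, so its action has the color favored under $\rho_j$. The action $e_{j+1}$ has the color favored under $\rho_{j+1}$. If these colors differ, then $e_{j+1}\notin\sigma_j$, and step $j+1$ succeeds.

Multiplying the conditional probabilities completes the proof. □

## 9 The Lower Bound

**Theorem 9.1** *For $2\le p\le2^{n^{1/4}}$ there are triangular systems, with $n$ blocks, $p$ actions per block, and coefficients of polynomial bit length, whose cost is at least:*

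1. *$\exp\big((\sqrt2-o(1))\sqrt n\big)$, if $p=2$;*
2. *$\exp\big((1/\sqrt2-o(1))\sqrt{n\ln p}\big)$, for every $p$ in this range;*
3. *$\exp\big((2-o(1))\sqrt{n\ln p}\big)$, if $p\to\infty$.*

**Proof.** Put

$$I=\int_0^1\frac{\varphi(\tau)}\tau\,d\tau,\qquad\mu=\Big(1-\frac1\kappa\Big)I .$$

We first choose $\kappa$ and estimate $\mu$.

* For $p=2$, take $\kappa=2$. Then $I=1$ and $\mu=1/2$.
* For Part 2 with $p\ge3$, take $\kappa=2$. Let $H_b$ be the $b$-th harmonic number. Since $\int_0^1(1-(1-\tau)^b)\,d\tau/\tau=H_b$, we get $I=2H_b-H_{2b}\ge H_b/2$. Also $H_b\ge\ln(b+1)\ge\frac12\ln p$. Hence $\mu\ge\frac18\ln p$.
* For Part 3, take $\kappa=\lceil\ln p\rceil$. For $\tau\ge\kappa/b$ we have $\varphi(\tau)\ge1-\kappa e^{-\kappa}$. Hence $\mu\ge(1-o(1))\ln(b/\kappa)=(1-o(1))\ln p$.

In all cases $I\ge1/2$ for large $n$. Since $\varphi(\tau)\le\min(1,p\tau)$, we also have $I\le1+\ln p$ and

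$$I_*:=\int_{\tau_*}^1\frac{\varphi(\tau)}\tau\,d\tau\ \ge\ I-\frac1{\ln n}=(1-o(1))I .$$

It remains to show that the cost, averaged over the random coefficients, is at least $\exp((2-o(1))\sqrt{\mu n})$.

Let $r=\lfloor\sqrt{\mu n}\rfloor$. Then $r=O(n^{5/8})=o(L)$. In Lemma 5.2, keep only sequences of data blocks in strictly increasing layers. By (2), their number is

$$\binom Lr g^r\ge\frac{((L-r)g)^r}{r!}=\frac{((1-o(1))n)^r}{r!}.$$

Keep only thresholds with $\tau_r\ge\tau_*$. The substitution $u_j=\tau_j/\tau_{j-1}$ gives

$$\int_{\tau_r\ge\tau_*}\prod_{j=0}^{r-1}\varphi(\tau_j)\,du
=\int_{1\ge\tau_1\ge\dots\ge\tau_r\ge\tau_*}\prod_{j=0}^{r-1}\frac{\varphi(\tau_j)}{\tau_j}\,d\tau
\ \ge\ \tau_*\,\frac{I_*^{\,r}}{r!}.$$

For the inequality, note that the factor with $j=0$ equals 1, and multiply the integrand by $\tau_*\varphi(\tau_r)/\tau_r\le1$. The result is symmetric in $\tau_1,\dots,\tau_r$.

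By Lemmas 7.3 and 8.1, the average cost is at least

$$\frac{((1-o(1))n)^r}{r!}\cdot\frac12\Big(1-\frac1\kappa-\frac1n\Big)^r\cdot\tau_*\frac{I_*^{\,r}}{r!}
=\frac{\tau_*}2\cdot\frac{((1-o(1))\mu n)^r}{(r!)^2}.$$

We have $\mu n\ge r^2$ and $\ln(1/\tau_*)=O(n^{1/4})=o(r)$. By Stirling's formula, the last expression is at least $e^{(2-o(1))r}$. Some choice of the coefficients attains the average. □

## 10 The Bound is Tight

The following argument is the hidden dimension analysis of [8, 11], combined with the recurrence for cubes in [6]. Up to the constant in the exponent, the bound is Zwick's [13].

**Lemma 10.1** $T(n,p)\le\exp\big(2\sqrt{n\ln p}+2\sqrt n\big)$.

**Proof.** Consider a call $\mathrm{RF}(F,\sigma)$ on a DGLCP. A MAX block is *settled* if every reachable strategy in $F$ of value at least $\nu(\sigma)$ agrees with $\sigma$ on it. A block is *live* if it is not settled and contains a row of $F\setminus\sigma$. Blocks that are not live stay so in all subcalls.

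Let $d$ be the number of live blocks, and let $D$ be the number of rows of $F\setminus\sigma$ in them. Let $A(d,D)\ge1$ be nondecreasing in both arguments, and suppose that for $D\ge1$,

$$A(d,D)\ge A(d,D-1)+\frac1D\sum_{j=1}^{\min(d,D)}A(d-j,D-j).\tag{3}$$

We show, by induction over the recursion, that one plus the expected number of switches is at most $A(d,D)$.

If the deleted row is in a settled block, no switch follows the first call, and the induction hypothesis applies. Otherwise, the deleted row $e$ is uniform among the $D$ rows, and the first call contributes at most $A(d,D-1)$.

A switch follows only if $\nu(F-e)<\nu(F)$. All rows with this property are used by the strategy finally returned, so they lie in distinct blocks. List those among the $D$ rows as $e_1,e_2,\dots$, in nondecreasing order of $\nu(F-e_i)$. After a switch to $e_j$, the value exceeds $\nu(F-e_i)$ for all $i\le j$. So the blocks of $e_1,\dots,e_j$ are settled. The switch and the second call thus contribute at most $A(d-j,D-j)$, and (3) completes the induction.

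Put $\lambda=\sqrt{(\ln p)/n}$ and $A(d,D)=(1+\lambda)^d\psi(D)$, where

$$\psi(D)=\sum_{i\ge0}\binom Di\frac1{i!}\quad(D\le n),\qquad \psi(D)=\Big(1+\frac1{\lambda D}\Big)\psi(D-1)\quad(D>n).$$

For $D\le n$, inequality (3) follows from the identity $\psi(D)-\psi(D-1)=\frac1D\sum_{i<D}\psi(i)$. For $D>n$, it follows from $\sum_{j\ge1}(1+\lambda)^{-j}=1/\lambda$.

Finally, $\psi(n)\le\sum_i n^i/(i!)^2\le e^{2\sqrt n}$. Hence

$$A(n,np)\le \exp\big(\lambda n+2\sqrt n+(\ln p)/\lambda\big),$$

which is the stated bound. □

**Theorem 10.2** *Let $2\le p\le2^{n^{1/4}}$ and $n\to\infty$. Then*

$$T(n,p)=\exp\big(\Theta(\sqrt{n\ln p})\big).$$

*If also $p\to\infty$, then*

$$T(n,p)=\exp\big((2+o(1))\sqrt{n\ln p}\big).$$

*The lower bounds are attained by DGLCPs with $n$ MIN blocks of one row each and entries of polynomial bit length.*

**Proof.** Apply Theorems 9.1 and 4.2 with $n-1$ in place of $n$. The factor lost in Theorem 4.2 is $e^{O(n^{1/4})}$, which does not affect the estimates. Lemma 10.1 gives the upper bounds. □

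**Remark.** For $p=n$, the instances have $2n$ blocks and $O(n^2)$ rows, and require $\exp((2-o(1))\sqrt{n\ln n})$ expected switches. So the bound of [12, Theorem 11.1] is attained even when the one-player subproblems can be solved by substitution. A faster subroutine for those subproblems cannot remove this cost.

## 11 Application: Linear Programs and Simple Stochastic Games

The MIN blocks of Theorem 4.2 only relay values. Removing them leaves a linear program.

**Theorem 11.1** *Let $2\le p\le2^{n^{1/4}}$. The three bounds of Theorem 9.1 hold for the expected number of basis changes of the Matoušek–Sharir–Welzl algorithm, from a suitable initial basis, on some linear programs with $n$ variables, $m=np$ inequalities, and coefficients of polynomial bit length.*

**Proof.** With the forms of Lemma 4.1, consider

$$\text{minimize }\ \sum_{i=1}^nz_i\qquad\text{subject to }\ z_i\ge f_{i,a}(\gamma,z_1,\dots,z_{i-1})\quad\text{for all }i,a.\tag{4}$$

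Let $F$ be a set of constraints meeting every block. All coefficients of the forms are positive. By induction on $i$, every point satisfying $F$ is therefore coordinatewise at least the point determined by $\operatorname{opt}(F)$. That point is thus the unique optimum. By Property 2 of Lemma 4.1, its tight constraints in $F$ are exactly the $n$ linearly independent constraints of $\operatorname{opt}(F)$.

So the basis of $F$ is $\operatorname{opt}(F)$. A constraint $e$ is violated at a basis $\sigma$ exactly when it is attractive, and then the basis of $\sigma+e$ is $\sigma[e]$. The algorithm of [11], started from $\sigma_0$, is therefore $\mathrm{RF}(F_0,\sigma_0)$. □

For arbitrary linear programs, [11] proves the upper bound

$$\exp\Big(2\sqrt{n\ln(m/\sqrt n)}+O(\sqrt n+\ln m)\Big).$$

In our range of $p$, Theorem 11.1 shows that this exponent has the right order whenever $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. When $m=n^{\omega(1)}$, the constant 2 is right as well.

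Program (4) also describes an acyclic one-player stochastic game. Action $a$ in state $i$ moves to state $l<i$ with probability equal to the coefficient of $z_l$. It moves to the 1-sink with probability equal to the constant term, and to the 0-sink otherwise. The probabilities are dyadic, so polynomially many fair coin vertices per action realize them.

For $p=2$, RF is Ludwig's algorithm [9] applied to MAX. It thus makes at least $e^{(\sqrt2-o(1))\sqrt n}$ expected switches on some simple stochastic games with $n$ binary MAX vertices, no MIN vertices, and polynomially many average vertices. Under the standard correspondence between switches and simplex pivots (see [4]), the same bound holds for the Random-Facet simplex rule on the dual of (4). The feasible region of that dual is a combinatorial $n$-cube.

## 12 Conclusions

For blocks of at most $2^{n^{1/4}}$ rows, we have determined the worst-case expected number of switches of the algorithm of [12] up to a constant factor in the exponent. For growing blocks we have also determined the constant. The worst case already occurs for acyclic one-player games, and hence for linear programs.

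Three questions remain. For $p=2$, the constant for linear programs on cubes lies between our $\sqrt2$ and the value 2 of [6]. Our instances are random, and an explicit family would be of interest. Finally, the proof treats RF as stated in Section 2. It does not cover other members of the Random-Facet family, such as the recent algorithm of Hansen and Zwick [7].
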